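\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\cang}{\overline{\angle}}
\DeclareMathOperator{\Hess}{Hess}

\title{Jointly $(P_2)$ families of mappings:\\ firm nonexpansiveness and convergence to the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sipo\c s characterized the jointly firmly nonexpansive families $(T_\gamma)_{\gamma>0}$ on a CAT(0) space through the resolvent identity, and proved that in complete spaces their bounded curves $(T_\gamma x)$ converge. We strengthen both results. We show that joint firm nonexpansiveness already follows from the joint $(P_2)$ condition, and even from nonexpansiveness together with a plain monotonicity inequality. This holds whenever the parameters accumulate at $0$, and otherwise fails on every non-flat Hadamard manifold. We then drop boundedness. Curves of linear growth converge to a boundary point in every complete CAT(0) space, and in a proper space all curves converge in the visual compactification if and only if the space has the visibility property.
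\end{abstract}

\section{Introduction}

In \cite{LNS}, Leu\c stean, Nicolae and Sipo\c s isolated two conditions on a family of self-mappings of a CAT(0) space under which the proximal point algorithm converges. The first, {\it joint firm nonexpansiveness}, compares points along geodesics and extends the notion of firm nonexpansiveness studied in \cite{ALL}. The second, the {\it joint $(P_2)$ condition}, is a quadratic inequality between distances, modelled on property $(P_2)$ of \cite{ALN} (which appears under other names in \cite{Koh,BLL}). The first implies the second, and the two agree in Hilbert spaces. Sipo\c s \cite[Theorem 3.3]{Sip} then proved that a family $(T_\gamma)_{\gamma>0}$ is jointly firmly nonexpansive exactly when its members are nonexpansive and are linked by the resolvent identity. That theorem leaves out the jointly $(P_2)$ families, which have continued to be treated as a more general class \cite{Sip,Sip2}. For concrete resolvents, such as those of monotone vector fields \cite{CKK,CK}, the identity is derived from the way they are constructed.

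Another result of \cite{Sip}, Theorem 5.3, concerns the curve $(T_\gamma x)$ as $\gamma\to\infty$: if the space is complete and the curve is bounded, it converges to the common fixed point nearest to $x$. In the absence of fixed points, convergence of resolvents to a boundary point is known for nonexpansive mappings of the Hilbert ball \cite{GR} and of ellipsoids with Hilbert's metric \cite{HW}. Escape at a linear rate has been studied for nonexpansive mappings by Kohlberg and Neyman \cite{KN}, Karlsson and Margulis \cite{KM} and Gaubert and Vigeral \cite{GV}, and for gradient flows by Caprace and Lytchak \cite{CL}. On the negative side, Ryu \cite{Ryu} showed that Picard iterates in Euclidean space need not converge in direction.

{\it Our aim is to show that the resolvent identity can be deduced from inequalities between distances, and to determine the proper spaces in which resolvent convergence needs no boundedness assumption.}

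Section~\ref{sec:prelim} fixes the terminology, allowing an arbitrary set $\Gamma$ of parameters. Section~\ref{sec:char} contains our main result, Theorem~\ref{main}: if $\inf\Gamma=0$, and so in particular in the setting of \cite[Theorem 3.3]{Sip}, every jointly $(P_2)$ family is jointly firmly nonexpansive. The same holds for nonexpansive families satisfying a weaker inequality, which we call joint monotonicity. We also show that, in complete spaces with extendable geodesics, every firmly nonexpansive mapping is the member $T_1$ of exactly one such family $(T_\gamma)_{\gamma>0}$. In Section~\ref{sec:sharp} we prove that the condition $\inf\Gamma=0$ is necessary on every non-flat Hadamard manifold. In particular, each such manifold carries a $(P_2)$ mapping which is not firmly nonexpansive. Section~\ref{sec:inf} treats unbounded curves and ends with Theorem~\ref{vis}, the characterization of visibility spaces by resolvent convergence.

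\section{Preliminaries}\label{sec:prelim}

Our reference for metric geometry is \cite{BH}. Throughout, $(X,d)$ is a nonempty CAT(0) space. For $x,y\in X$ and $t\in[0,1]$, we write $(1-t)x+ty$ for the point at distance $td(x,y)$ from $x$ on the unique geodesic from $x$ to $y$. For all $z\in X$,
\begin{equation}\label{cn}
d^2(z,(1-t)x+ty)\leq(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y).
\end{equation}
Rearranging, we see that if $x'=(1-s)u+sx$, then for all $v\in X$,
\begin{equation}\label{scale}
d^2(x',v)-d^2(x',u)-d^2(u,v)\leq s\left(d^2(x,v)-d^2(x,u)-d^2(u,v)\right).
\end{equation}
The metric is convex, meaning that $t\mapsto d(c(t),c'(t))$ is convex for any constant-speed geodesics $c$, $c'$. The Cauchy--Schwarz inequality (see \cite{BN}) states that
\begin{equation}\label{cs}
d^2(x,v)-d^2(x,u)+d^2(y,u)-d^2(y,v)\leq2d(x,y)d(u,v).
\end{equation}
We denote by $\cang_x(y,z)$ the Euclidean comparison angle at $x$. It does not increase when $y$ and $z$ are moved towards $x$ along geodesics.

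Let $\Gamma\subseteq(0,\infty)$ be nonempty and let $(T_\gamma)_{\gamma\in\Gamma}$ be a family of self-mappings of $X$. For $x,y\in X$, $\lambda,\mu\in\Gamma$ and $\delta\in[0,\lambda]$, put
\begin{align*}
x^\lambda_\delta&:=\left(1-\frac\delta\lambda\right)T_\lambda x+\frac\delta\lambda x,\\
D_{\lambda,\mu}(x,y)&:=\frac{d^2(x,T_\mu y)-d^2(x,T_\lambda x)}\lambda+\frac{d^2(y,T_\lambda x)-d^2(y,T_\mu y)}\mu.
\end{align*}

\begin{definition}
With each condition required for all $x,y\in X$ and $\lambda,\mu\in\Gamma$, the family
\begin{enumerate}[(i)]
\item is {\em jointly firmly nonexpansive} if $d(T_\lambda x,T_\mu y)\leq d(x^\lambda_\delta,y^\mu_\delta)$ whenever $0\leq\delta\leq\min(\lambda,\mu)$;
\item is {\em jointly $(P_2)$} if $D_{\lambda,\mu}(x,y)\geq\left(\frac1\lambda+\frac1\mu\right)d^2(T_\lambda x,T_\mu y)$;
\item is {\em jointly monotone} if $D_{\lambda,\mu}(x,y)\geq0$;
\item satisfies the {\em resolvent identity} if $T_\mu x^\lambda_\mu=T_\lambda x$ whenever $\mu\leq\lambda$.
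\end{enumerate}
\end{definition}

Conditions (i), (ii) and (iv) are those of \cite{Sip}, where our $\delta$ appears as $(1-\alpha)\lambda=(1-\beta)\mu$. A single mapping is {\it firmly nonexpansive}, respectively $(P_2)$, if it satisfies (i), respectively (ii), as a one-member family. By \eqref{cs}, $(P_2)$ mappings are nonexpansive. For a single mapping $T$ of a Hilbert space, (iii) reads $\langle Tx-Ty,x-y\rangle\geq0$. Thus a rotation of the plane by a right angle is nonexpansive and satisfies (iii), but it is not $(P_2)$.

We use the following facts from \cite{LNS}. Condition (i) implies (ii), and the converse holds in Hilbert spaces. All members of a jointly $(P_2)$ family have the same fixed points. If $X$ is complete and $f$ is a proper convex lower semicontinuous function, then the proximal mappings
$$J_{\gamma f}x:=\operatorname*{argmin}_{z\in X}\left(f(z)+\frac1{2\gamma}d^2(x,z)\right),\qquad\gamma>0,$$
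form a jointly firmly nonexpansive family.

The remaining notions are needed only in Section~\ref{sec:inf}; see \cite[Chapters II.8 and II.9]{BH}. Let $X$ be complete and let $x\in X$. Each point $\xi$ of the {\it visual boundary} $\partial X$ is represented by a unique unit-speed ray $c$ issuing from $x$. Points $y_i\in X$ converge to $\xi$ if $d(x,y_i)\to\infty$ and the unit-speed geodesics from $x$ to $y_i$ converge pointwise to $c$. This does not depend on $x$, and it is unaffected by moving the $y_i$ a bounded distance. If $X$ is {\it proper}, i.e. its closed balls are compact, then $\overline X:=X\cup\partial X$ is compact and metrizable. If the rays $c$, $c'$ from $x$ represent $\xi$, $\eta$, then by \cite[Proposition II.9.8]{BH} the angle between these points is
\begin{equation}\label{angle}
\angle(\xi,\eta)=\sup_{s,t>0}\cang_x(c(s),c'(t)).
\end{equation}

One calls $X$ a {\it visibility space} if any two distinct boundary points are the ends of a geodesic line, in which case their angle is $\pi$. In a proper space, two distinct boundary points which are not the ends of a line are joined by a geodesic of the Tits metric \cite[Proposition II.9.21]{BH}. Since that metric dominates $\angle$, we have the following.

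\begin{proposition}\label{tits}
If $X$ is proper and is not a visibility space, then there are distinct $\xi,\eta\in\partial X$ with $\angle(\xi,\eta)<\pi/2$.
\end{proposition}

Finally, $X$ is {\it Gromov hyperbolic} if there is an $H\geq0$ such that, for all $x,y,z\in X$, the unit-speed geodesics $c$, $c'$ from $x$ to $y$, $z$ satisfy $d(c(t),c'(t))\leq H$ whenever $0\leq2t\leq d(x,y)+d(x,z)-d(y,z)$.

\section{The relationship with property $(P_2)$}\label{sec:char}

We begin by evaluating $D_{\lambda,\mu}$ at the two points which occur in the resolvent identity. The CAT(0) inequality points in the wrong direction here. We use the triangle inequality instead, as in the classical proof of the identity for proximal mappings (see \cite{May}).

\begin{lemma}\label{key}
Let $(T_\gamma)_{\gamma\in\Gamma}$ be jointly monotone, let $x\in X$ and let $\mu<\lambda$ be in $\Gamma$. Put $y:=x^\lambda_\mu$. Then
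$$D_{\lambda,\mu}(x,y)=0,\qquad\frac{d(y,T_\mu y)}\mu=\frac{d(x,T_\lambda x)}\lambda,\qquad y=\frac\mu\lambda x+\left(1-\frac\mu\lambda\right)T_\mu y.$$
In particular, every jointly $(P_2)$ family satisfies the resolvent identity.
\end{lemma}

\begin{proof}
Put $u:=T_\lambda x$, $v:=T_\mu y$, $L:=d(x,u)/\lambda$ and $r:=d(y,v)$. Then $d(y,u)=\mu L$ and $d(x,y)=(\lambda-\mu)L$, so $d(x,v)\leq(\lambda-\mu)L+r$. Therefore
\begin{align*}
0\leq D_{\lambda,\mu}(x,y)&=\frac{d^2(x,v)}\lambda-(\lambda-\mu)L^2-\frac{r^2}\mu\\
&\leq\frac{((\lambda-\mu)L+r)^2}\lambda-(\lambda-\mu)L^2-\frac{r^2}\mu=-\frac{\lambda-\mu}{\lambda\mu}(r-\mu L)^2\leq0.
\end{align*}
Equality holds throughout, so $r=\mu L$ and $d(x,v)=d(x,y)+d(y,v)=\lambda L$. As geodesics are unique, the three formulas follow. If the family is jointly $(P_2)$, then $D_{\lambda,\mu}(x,y)=0$ forces $u=v$.
\end{proof}

For $\Gamma=(0,\infty)$, the equivalence of (a) and (b) below is \cite[Theorem 3.3]{Sip}. What is new is that each of (c) and (d) implies them.

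\begin{theorem}\label{main}
Assume that $\inf\Gamma=0$. For a family $(T_\gamma)_{\gamma\in\Gamma}$ of self-mappings of $X$, the following are equivalent:
\begin{enumerate}[(a)]
\item its members are nonexpansive and it satisfies the resolvent identity;
\item it is jointly firmly nonexpansive;
\item it is jointly $(P_2)$;
\item its members are nonexpansive and it is jointly monotone.
\end{enumerate}
\end{theorem}

\begin{proof}
``$(a)\Rightarrow(b)$'' Let $x,y\in X$ and $\lambda,\mu\in\Gamma$. The function $\vp(\delta):=d(x^\lambda_\delta,y^\mu_\delta)$ is convex on $[0,\min(\lambda,\mu)]$, and we must show that $\vp(\delta)\geq\vp(0)$. Given $\delta>0$ in this interval, choose $\eps\in\Gamma$ with $\eps\leq\delta$. Then
$$\vp(0)=d(T_\lambda x,T_\mu y)=d(T_\eps x^\lambda_\eps,T_\eps y^\mu_\eps)\leq\vp(\eps)\leq\left(1-\frac\eps\delta\right)\vp(0)+\frac\eps\delta\vp(\delta),$$
which gives the claim.

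``$(b)\Rightarrow(c)\Rightarrow(d)$'' The first implication is from \cite{LNS}, and the second follows from \eqref{cs}.

``$(d)\Rightarrow(a)$'' Let $x\in X$ and let $\mu<\lambda$ be in $\Gamma$. Put $u:=T_\lambda x$, $y:=x^\lambda_\mu$, $v:=T_\mu y$ and $L:=d(x,u)/\lambda$. By Lemma~\ref{key}, $d(y,v)=\mu L$, and the geodesics from $x$ to $u$ and to $v$ have the same length and both pass through $y$. We have to rule out that they branch.

Take $\delta\in\Gamma$ with $\delta<\mu$, and put $p:=x^\lambda_\delta$ and $q:=y^\mu_\delta$. By Lemma~\ref{key}, applied to $x$ and $\delta<\lambda$, the point $p$ lies on the geodesic from $x$ to $T_\delta p$, and $d(p,T_\delta p)=\delta L$. Moreover, $y$ lies on the geodesic from $x$ to $p$, and $d(y,p)=(\mu-\delta)L$. Hence
$$p=\frac\delta\mu y+\left(1-\frac\delta\mu\right)T_\delta p.$$
The same lemma, applied to $y$ and $\delta<\mu$, gives
$$q=\frac\delta\mu y+\left(1-\frac\delta\mu\right)T_\delta q.$$
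By convexity of the metric and nonexpansiveness of $T_\delta$,
$$d(p,q)\leq\left(1-\frac\delta\mu\right)d(T_\delta p,T_\delta q)\leq\left(1-\frac\delta\mu\right)d(p,q).$$
So $p=q$, and $d(u,v)\leq d(u,p)+d(q,v)=2\delta L$. Since $\delta$ may be taken arbitrarily small, $u=v$.
\end{proof}

Step-sizes of proximal algorithms are often bounded away from $0$. In that case, too, each of the two joint conditions splits into the resolvent identity and a condition on the individual mappings.

\begin{proposition}\label{split}
For arbitrary $\Gamma$, a family $(T_\gamma)_{\gamma\in\Gamma}$ is jointly $(P_2)$ (respectively, jointly firmly nonexpansive) if and only if it satisfies the resolvent identity and each member is $(P_2)$ (respectively, firmly nonexpansive).
\end{proposition}

\begin{proof}
Necessity follows from Lemma~\ref{key}. For sufficiency, let $x,y\in X$ and, by symmetry, let $\mu\leq\lambda$. Put $x':=x^\lambda_\mu$, $u:=T_\lambda x=T_\mu x'$ and $v:=T_\mu y$. If $T_\mu$ is $(P_2)$, then
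$$0\leq\left(d^2(x',v)-d^2(x',u)-d^2(u,v)\right)+\left(d^2(y,u)-d^2(y,v)-d^2(u,v)\right).$$
Applying \eqref{scale} with $s=\mu/\lambda$ and dividing by $\mu$, we obtain the joint $(P_2)$ inequality. If $T_\mu$ is firmly nonexpansive, it is enough to note that $x^\lambda_\delta=(x')^\mu_\delta$ for $\delta\in[0,\mu]$.
\end{proof}

We next identify the mappings which occur in families indexed by all of $(0,\infty)$. In linear spaces, the answer is the correspondence between firmly nonexpansive mappings and resolvents due to Minty \cite{Min} and to Bruck and Reich \cite{BR}; see also \cite{RS} for hyperbolic spaces. Our proof adapts the usual argument for passing from one resolvent parameter to another. Since extensions of geodesics need not be unique, we use a density argument when lowering the parameter.

\begin{theorem}\label{minty}
Assume that $X$ is complete and that every nonconstant geodesic segment extends to a line. Then $(T_\gamma)_{\gamma>0}\mapsto T_1$ is a bijection from the jointly $(P_2)$ families onto the firmly nonexpansive self-mappings of $X$.
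\end{theorem}

\begin{proof}
By Theorem~\ref{main}, $T_1$ is firmly nonexpansive for every such family. Conversely, let $T$ be firmly nonexpansive.

We first lower the parameter. Put $\Phi x:=\frac13Tx+\frac23x$, so that $d(Tx,Tx')\leq d(\Phi x,\Phi x')$ for all $x$, $x'$. Given $x,y\in X$, choose $x'$ with $y=\frac13Tx+\frac23x'$. Then
$$d(y,\Phi x')\leq\tfrac13d(Tx,Tx')\leq\tfrac13d(\Phi x,y)+\tfrac13d(y,\Phi x'),$$
so $d(y,\Phi x')\leq\frac12d(y,\Phi x)$. Thus $\Phi(X)$ is dense. The rule $\Phi x\mapsto Tx$ is well defined and nonexpansive, so there is a unique continuous $T':X\to X$ with $T'\circ\Phi=T$. For $s\in[0,1]$ we have
$$(1-s)T'\Phi x+s\Phi x=\left(1-\tfrac{2s}3\right)Tx+\tfrac{2s}3x.$$
Hence $T'$ is firmly nonexpansive on $\Phi(X)$, and by continuity on $X$.

We now raise the parameter. Let $U$ be firmly nonexpansive and let $\mu>0$. In a family $(T_\lambda)_{\lambda\geq\mu}$ with $T_\mu=U$ which satisfies the resolvent identity, $T_\lambda x$ must be the unique fixed point of the $(1-\mu/\lambda)$-Lipschitz mapping
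$$u\mapsto U\left(\left(1-\frac\mu\lambda\right)u+\frac\mu\lambda x\right).$$
Take this as the definition of $T_\lambda x$. If $\mu\leq\nu\leq\lambda$, then $(1-\frac\mu\nu)T_\lambda x+\frac\mu\nu x^\lambda_\nu=x^\lambda_\mu$. So $T_\lambda x$ is the fixed point defining $T_\nu x^\lambda_\nu$, and the resolvent identity holds. For any $\lambda,\nu\geq\mu$, firm nonexpansiveness of $U$ at $x^\lambda_\mu$ and $y^\nu_\mu$ gives $d(x^\lambda_\delta,y^\nu_\delta)\geq d(T_\lambda x,T_\nu y)$ for $\delta\leq\mu$. Convexity extends this to $\delta\leq\min(\lambda,\nu)$. Thus the family, which we denote by $\mathcal T(U,\mu)$, is jointly firmly nonexpansive.

Finally, put $U_0:=T$, $U_{n+1}:=U_n'$ and $\mu_n:=(2/3)^n$. As $U_{n+1}(\frac13U_nx+\frac23x)=U_nx$, the member of $\mathcal T(U_{n+1},\mu_{n+1})$ with parameter $\mu_n$ is $U_n$. That family therefore extends $\mathcal T(U_n,\mu_n)$, and the union of all these families is as required. Any jointly $(P_2)$ family with $T_1=T$ has continuous members and satisfies the resolvent identity. By induction it has $T_{\mu_n}=U_n$ for all $n$, so it is the family just constructed.
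\end{proof}

The assumption on geodesics cannot be omitted: on $[0,1]$, the families $T_\gamma x=0$ and $T_\gamma x=\max(x-\gamma,0)$ have the same $T_1$.

\section{The necessity of small parameters}\label{sec:sharp}

Let $M$ be a Hadamard manifold, i.e. a finite-dimensional, complete, simply connected Riemannian manifold of nonpositive sectional curvature. Write $\log_z$ for the inverse of $\exp_z$, $I$ for the metric tensor and $h_x:=\frac12d^2(x,\cdot)$. Recall that $h_x(z)$ is smooth in $(x,z)$, that $\nabla h_x(z)=-\log_zx$, and that $\Hess h_x\geq I$, with equality at $x$.

In the presence of curvature the last inequality is somewhere strict. We use the excess to build a nonconvex function whose proximal mappings of large order are still jointly $(P_2)$.

\begin{theorem}\label{example}
Assume that $M$ is not flat and let $m>0$. Then there is a jointly $(P_2)$ family $(T_\gamma)_{\gamma\geq m}$ of self-mappings of $M$, none of which is firmly nonexpansive.
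\end{theorem}

\begin{proof}
Multiplying all parameters by a constant preserves the joint $(P_2)$ condition, so we may take $m=1$.

{\it Step 1: the function.} Suppose that $\Hess h_x=I$ everywhere, for every $x$. Then $W:=\nabla h_x$ satisfies $\nabla_YW=Y$ for all $Y$, so the curvature tensor satisfies $R(Y,Z)W=0$. As $x$ varies, $W(z)$ takes every value in the tangent space at $z$, so $M$ would be flat. Hence there are $a,p\in M$ and a unit vector $w$ at $p$ with $\Hess h_a(w,w)>1$.

Put $b:=\exp_p(-\log_pa)$, so that $p$ is the midpoint of $a$ and $b$, and put
$$E:=h_a+h_b-h_p-d^2(a,p).$$
By \eqref{cn}, $E\geq h_p$. Also $E(p)=0$, and so $\nabla E(p)=0$. At $p$ we have $\Hess E=\Hess h_a+\Hess h_b-I\geq I$, and we may choose $\theta\in(0,1)$ with
\begin{equation}\label{theta}
\theta\Hess E(w,w)>\Hess h_b(w,w).
\end{equation}
At $p$, the form $\Hess(h_b+h_a-\theta E)-I=(1-\theta)\Hess E$ is positive definite. So there are neighbourhoods $U$ of $p$ and $V$ of $a$ such that
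\begin{equation}\label{nbhd}
\Hess E\geq0\quad\text{and}\quad\Hess(h_b+h_x-\theta E)\geq I\quad\text{on $U$, for all $x\in V$.}
\end{equation}
Since $E\geq h_p$, $\nabla E(p)=0$ and $\exp_p\nabla h_b(p)=a$, there is an $\eps>0$ such that the closed set $K:=\{E\leq\eps\}$ is contained in $U$ and
\begin{equation}\label{small}
\exp_z(\nabla h_b(z)-s\nabla E(z))\in V\quad\text{for all $z\in K$ and $s\in[0,1]$.}
\end{equation}
Let $\chi(t):=\frac{\theta\eps}3\max(1-t/\eps,0)^3$. This function is $C^2$ and vanishes for $t\geq\eps$. On $[0,\infty)$ it satisfies $\chi\geq0$, $\chi''\geq0$ and $-\theta=\chi'(0)\leq\chi'\leq0$. Define $g:=h_b+\chi\circ E$. Then $g\geq h_b$, with equality outside $K$, and
\begin{equation}\label{hess}
\Hess g=\Hess h_b+\chi'(E)\Hess E+\chi''(E)\,dE\otimes dE.
\end{equation}

{\it Step 2: a variational inequality.} We claim that, for all $u,v\in M$ and $x':=\exp_u\nabla g(u)$,
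\begin{equation}\label{vi1}
g(v)+h_{x'}(v)\geq g(u)+h_{x'}(u)+\tfrac12d^2(u,v).
\end{equation}
Note that $u$ is a critical point of $g+h_{x'}$. If $u\in K$, then $x'\in V$ by \eqref{small}. By \eqref{nbhd} and \eqref{hess}, $\Hess(g+h_{x'})\geq I$ on $K$. The same bound holds outside $K$, where $g=h_b$. Integrating twice along the geodesic from $u$ to $v$ gives \eqref{vi1}. If $u\notin K$, then $u$ is a critical point of $h_b+h_{x'}$, whose Hessian is at least $2I$. So \eqref{vi1} holds with $h_b$ in place of $g$, and it remains to use $g(u)=h_b(u)$ and $g(v)\geq h_b(v)$.

Now let $\gamma\geq1$ and $x:=\exp_u(\gamma\nabla g(u))$. Then $x'=(1-\frac1\gamma)u+\frac1\gamma x$, so \eqref{vi1} and \eqref{scale} yield
\begin{equation}\label{vi2}
2(g(u)-g(v))\leq\frac1\gamma\left(d^2(x,v)-d^2(x,u)-d^2(u,v)\right)\quad\text{for all $v\in M$.}
\end{equation}
In particular, $u$ is the unique minimizer of $g+h_x/\gamma$.

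{\it Step 3: the family.} For any $x\in M$ and $\gamma\geq1$, the function $g+h_x/\gamma$ is continuous and coercive, so it has a minimizer $u$. This point satisfies $\gamma\nabla g(u)=\log_ux$. By Step 2, we may therefore define $T_\gamma:M\to M$ by
$$T_\gamma x=u\iff x=\exp_u(\gamma\nabla g(u)).$$
Write \eqref{vi2} for $(x,\lambda)$ with $v=T_\mu y$, and for $(y,\mu)$ with $v=T_\lambda x$. Their sum is the joint $(P_2)$ inequality.

Put $\sigma(s):=\exp_p(sw)$. By \eqref{theta} and \eqref{hess}, $(g\circ\sigma)''(0)<0$, so there is an $s>0$ with $(g\circ\sigma)'(s)<(g\circ\sigma)'(0)$. Let $q:=\sigma(s)$. For $\gamma\geq1$, put $x:=\exp_p(\gamma\nabla g(p))$ and $y:=\exp_q(\gamma\nabla g(q))$. Then $x^\gamma_\delta=\exp_p(\delta\nabla g(p))$ and $y^\gamma_\delta=\exp_q(\delta\nabla g(q))$. By the first variation formula,
$$\frac{d}{d\delta}\Big|_{\delta=0}d(x^\gamma_\delta,y^\gamma_\delta)=\langle\nabla g(q),\sigma'(s)\rangle-\langle\nabla g(p),\sigma'(0)\rangle<0.$$
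So $d(x^\gamma_\delta,y^\gamma_\delta)<d(T_\gamma x,T_\gamma y)$ for small $\delta>0$, and $T_\gamma$ is not firmly nonexpansive.
\end{proof}

A flat Hadamard manifold is a Euclidean space, where the two joint conditions agree. Together with Theorems~\ref{main} and~\ref{example}, this settles the question for manifolds.

\begin{corollary}
Let $M$ be a Hadamard manifold and let $\Gamma\subseteq(0,\infty)$ be nonempty. Every jointly $(P_2)$ family on $M$ indexed by $\Gamma$ is jointly firmly nonexpansive if and only if $\inf\Gamma=0$ or $M$ is flat.
\end{corollary}

\section{The asymptotic behaviour without fixed points}\label{sec:inf}

From now on, $X$ is complete, $\sup\Gamma=\infty$, and limits in $\gamma$ are taken as $\gamma\to\infty$ in $\Gamma$. Given a jointly $(P_2)$ family $(T_\gamma)_{\gamma\in\Gamma}$ and $x\in X$, we write $F$ for the common fixed point set and put
$$r_\gamma:=d(x,T_\gamma x),\qquad\rho_\gamma:=r_\gamma/\gamma.$$
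The next lemma sharpens \cite[Lemma 5.1]{Sip} and turns it into an estimate for angles.

\begin{lemma}\label{cos}
Let $\lambda<\mu$ be in $\Gamma$. Then
\begin{equation}\label{two}
d^2(T_\lambda x,T_\mu x)\leq\frac{\mu-\lambda}{\mu+\lambda}(r_\mu^2-r_\lambda^2).
\end{equation}
Moreover, $r_\lambda\leq r_\mu$ and $\rho_\mu\leq\rho_\lambda$. If $r_\lambda>0$, then $\cos\cang_x(T_\lambda x,T_\mu x)\geq\rho_\mu/\rho_\lambda$.
\end{lemma}

\begin{proof}
Since $D_{\lambda,\mu}(x,x)=(\frac1\lambda-\frac1\mu)(r_\mu^2-r_\lambda^2)$, the joint $(P_2)$ inequality gives \eqref{two}, and hence $r_\lambda\leq r_\mu$. If $r_\lambda=r_\mu$, then clearly $\rho_\mu\leq\rho_\lambda$. Otherwise, bound the left side of \eqref{two} from below by $(r_\mu-r_\lambda)^2$. This gives $(\mu+\lambda)(r_\mu-r_\lambda)\leq(\mu-\lambda)(r_\mu+r_\lambda)$, i.e. $\lambda r_\mu\leq\mu r_\lambda$. Finally, by the law of cosines and \eqref{two},
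$$r_\lambda r_\mu\cos\cang_x(T_\lambda x,T_\mu x)\geq\frac{\mu r_\lambda^2+\lambda r_\mu^2}{\lambda+\mu}=\lambda\mu\,\frac{\lambda\rho_\lambda^2+\mu\rho_\mu^2}{\lambda+\mu}\geq\lambda\mu\rho_\mu^2,$$
and we divide by $r_\lambda r_\mu=\lambda\mu\rho_\lambda\rho_\mu$.
\end{proof}

Thus the {\it escape rate} $\ell:=\lim_\gamma\rho_\gamma$ exists. It does not depend on $x$, as the mappings are nonexpansive.

By \cite[Theorem 5.2(b)]{Sip}, applied along increasing sequences in $\Gamma$ which tend to infinity, boundedness of $(r_\gamma)$ implies that $F\neq\emptyset$ and that $T_\gamma x$ converges to the point of $F$ nearest to $x$. Conversely, if $F\neq\emptyset$, then $r_\gamma\leq2d(x,F)$. We are left with the case $F=\emptyset$, in which $r_\gamma>0$ for all $\gamma$ and $r_\gamma\to\infty$.

Part (b) below is a resolvent counterpart, with an explicit error bound, of the ray approximation theorem of \cite{KM}. Right-angle bounds of the kind found in (a) occur for nested convex sets in \cite{CL} and for Euclidean Picard iterates in \cite{Ryu}.

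\begin{theorem}\label{bdry}
Let $(T_\gamma)_{\gamma\in\Gamma}$ be jointly $(P_2)$ with $F=\emptyset$, and let $x\in X$.
\begin{enumerate}[(a)]
\item The set $\Lambda\subseteq\partial X$ of limits of sequences $(T_{\gamma_n}x)$ with $\gamma_n\to\infty$ does not depend on $x$, and $\angle(\xi,\eta)\leq\pi/2$ for all $\xi,\eta\in\Lambda$.
\item If $\ell>0$, then $(T_\gamma x)$ converges to a point of $\partial X$. The ray $c$ from $x$ to that point satisfies, for all $\gamma\in\Gamma$,
$$d(T_\gamma x,c(\ell\gamma))\leq\gamma\sqrt{\rho_\gamma^2-\ell^2},$$
and the right side is $o(\gamma)$.
\item If $X$ is Gromov hyperbolic or is a proper visibility space, then $(T_\gamma x)$ converges to a point of $\partial X$, whatever the value of $\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c_\gamma:[0,r_\gamma]\to X$ be the unit-speed geodesic from $x$ to $T_\gamma x$. By Lemma~\ref{cos} and the monotonicity of comparison angles, for $\lambda\leq\mu$, $s\leq r_\lambda$ and $t\leq r_\mu$ we have
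\begin{equation}\label{geod}
d^2(c_\lambda(s),c_\mu(t))\leq s^2+t^2-2st\,\frac{\rho_\mu}{\rho_\lambda}.
\end{equation}
\begin{enumerate}[(a)]
\item The first claim holds because $d(T_\gamma x,T_\gamma y)\leq d(x,y)$. By \eqref{geod}, $d^2(c_\lambda(s),c_\mu(t))\leq s^2+t^2$, whatever the order of $\lambda$ and $\mu$. Passing to the limit along two sequences, we see that the rays $c$, $c'$ from $x$ to $\xi$, $\eta$ satisfy $d^2(c(s),c'(t))\leq s^2+t^2$. Now apply \eqref{angle}.

\item For $\lambda\leq\mu$ and $s\leq r_\lambda$, \eqref{geod} gives $d^2(c_\lambda(s),c_\mu(s))\leq2s^2(1-\ell/\rho_\lambda)$. This bound tends to $0$ as $\lambda\to\infty$. By completeness, $c(s):=\lim_\gamma c_\gamma(s)$ exists for every $s\geq0$, and $c$ is a unit-speed ray. Taking $s=r_\lambda=\lambda\rho_\lambda$ and $t=\ell\lambda$ in \eqref{geod}, and letting $\mu\to\infty$, we get
$$d^2(T_\lambda x,c(\ell\lambda))\leq\lambda^2\rho_\lambda^2+\lambda^2\ell^2-2\lambda^2\ell^2=\lambda^2(\rho_\lambda^2-\ell^2).$$

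\item Let $X$ be Gromov hyperbolic with constant $H$, and let $\lambda<\mu$. By \eqref{two}, $d(T_\lambda x,T_\mu x)\leq r_\mu$, so $d(c_\lambda(t),c_\mu(t))\leq H$ for $t=r_\lambda/2$. By convexity, $d(c_\lambda(s),c_\mu(s))\leq2Hs/r_\lambda$ for all $s\leq r_\lambda/2$. As in (b), the geodesics converge to a ray.

If $X$ is a proper visibility space, then distinct boundary points have angle $\pi$, so $\Lambda$ has at most one element by (a). Convergence follows from the compactness of $\overline X$.\qedhere
\end{enumerate}
\end{proof}

We now show that these results cannot be improved. The idea of forcing the direction to oscillate by taking a maximum of convex functions is in the spirit of Ryu's Euclidean example \cite{Ryu}.

\begin{proposition}\label{osc}
Let $\xi,\eta\in\partial X$ be distinct, with $\angle(\xi,\eta)<\pi/2$. Let $x\in X$, and let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(\gamma)/\gamma\to0$ as $\gamma\to\infty$. Then there is a convex $1$-Lipschitz function $f:X\to\R$ such that the curve $(J_{\gamma f}x)_{\gamma>0}$ accumulates at both $\xi$ and $\eta$, and $d(x,J_{\gamma f}x)\geq\omega(\gamma)$ for all large $\gamma$.
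\end{proposition}

\begin{proof}
Put $\kappa:=\cos\angle(\xi,\eta)>0$. For $n\geq0$, let $c_n$ be the ray from $x$ to $\xi$ if $n$ is even, and to $\eta$ if $n$ is odd. Its Busemann function $\beta_n(z):=\lim_{t\to\infty}(d(z,c_n(t))-t)$ is convex and $1$-Lipschitz, and $\beta_n(c_n(s))=-s$. By \eqref{angle}, $d^2(c_n(s),c_m(t))\leq s^2+t^2-2\kappa st$ for all $m$ and $n$. Hence
\begin{equation}\label{buse}
\beta_m(c_n(s))\leq-\kappa s.
\end{equation}

Put $a_n:=(\kappa/2)^n$. We choose $0<\gamma_0<\gamma_1<\cdots$ recursively, writing $R_n:=a_n\gamma_n$ and $k_n:=\sum_{j<n}a_jR_j$. Since $k_n$ depends only on earlier choices, we can take $\gamma_n$ so large that
$$R_n\geq n,\qquad a_nR_n\geq k_n,\qquad\omega(\gamma)\leq a_{n+1}\gamma\ \text{ for all }\gamma\geq\gamma_n.$$
Define
$$f_n:=a_n\beta_n-k_n,\qquad f:=\sup_nf_n,\qquad y_n:=c_n(R_n).$$
As $f(x)=0$, the function $f$ is finite, convex and $1$-Lipschitz.

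We have $f_n(y_n)=-a_nR_n-k_n=-k_{n+1}$. For $m>n$, \eqref{buse} gives $f_m(y_n)\leq-k_m\leq-k_{n+1}$. For $m<n$, it gives
$$f_m(y_n)\leq-\kappa a_mR_n\leq-2a_nR_n\leq-k_{n+1}.$$
Thus $f(y_n)=f_n(y_n)$. For any $z\in X$, with $r:=d(x,z)$, we have $\beta_n(z)\geq-r$, and so
$$f(z)+\frac{r^2}{2\gamma_n}\geq-a_nr-k_n+\frac{r^2}{2\gamma_n}\geq-a_nR_n-k_n+\frac{R_n^2}{2\gamma_n}=f(y_n)+\frac{d^2(x,y_n)}{2\gamma_n}.$$
Therefore $J_{\gamma_nf}x=y_n$. Here $\gamma_n\geq R_n\to\infty$, $y_{2n}\to\xi$ and $y_{2n+1}\to\eta$. Finally, for $\gamma\in[\gamma_n,\gamma_{n+1}]$, Lemma~\ref{cos} yields
$$d(x,J_{\gamma f}x)\geq\gamma\,\frac{R_{n+1}}{\gamma_{n+1}}=a_{n+1}\gamma\geq\omega(\gamma).\qedhere$$
\end{proof}

Already in the Euclidean plane, then, the constant $\pi/2$ in Theorem~\ref{bdry}(a) cannot be lowered, and linear growth in Theorem~\ref{bdry}(b) cannot be replaced by any sublinear lower bound. We also obtain the announced characterization.

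\begin{theorem}\label{vis}
For a proper CAT(0) space $X$, the following are equivalent:
\begin{enumerate}[(a)]
\item $X$ is a visibility space;
\item for every jointly $(P_2)$ family $(T_\gamma)_{\gamma\in\Gamma}$ with $\sup\Gamma=\infty$ and every $x\in X$, $(T_\gamma x)$ converges in $\overline X$;
\item for every convex $1$-Lipschitz $f:X\to\R$ and every $x\in X$, $(J_{\gamma f}x)_{\gamma>0}$ converges in $\overline X$.
\end{enumerate}
The limit in (b) is the point of $F$ nearest to $x$ if $F\neq\emptyset$. Otherwise it is a boundary point which does not depend on $x$.
\end{theorem}

\begin{proof}
``$(a)\Rightarrow(b)$'' This, along with the description of the limit, is the result of \cite{Sip} recalled above if $F\neq\emptyset$, and Theorem~\ref{bdry} if $F=\emptyset$.

``$(b)\Rightarrow(c)$'' Proximal mappings form a jointly $(P_2)$ family.

``$(c)\Rightarrow(a)$'' If (a) fails, Propositions~\ref{tits} and~\ref{osc} give a function $f$ whose curve has two distinct accumulation points.
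\end{proof}

Properness is needed here. The set $X=\{z\in\ell^2\mid|z_i|\leq1\text{ for all }i\geq1\}$ contains no ray, so it is vacuously a visibility space. But $f(z)=-\sum_{i\geq1}2^{-i}z_i$ has no minimizer on $X$, so its curves are unbounded and have no limit in $\overline X=X$.

\medskip

We leave two questions open. One is to find a geometric condition equivalent to Theorem~\ref{vis}(b) in spaces which are not proper, where Gromov hyperbolicity is sufficient. The other is to decide, beyond the case of manifolds, in which CAT(0) spaces every $(P_2)$ mapping is firmly nonexpansive.

\end{document}
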